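# Out-degree assortativity in networks of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computations on networks of theta neurons suggest that the two types of degree assortativity involving the presynaptic out-degree have no effect on the dynamics. We ask whether this is exactly true in the degree-lumped Ott/Antonsen equations, with independent, bounded, continuously distributed in- and out-degrees. We solve the large-network limit of the edge-swapping rule used to create assortativity, and show that the resulting kernel is totally positive. For pulses of finite width, (out,in) assortativity never affects the long-term dynamics. For (out,out) assortativity this is false. In inhibitory networks with suitably small drive and heterogeneity, arbitrarily weak negative assortativity destabilises a fixed point and creates a new stable one, at which firing rate increases with out-degree. For sufficiently narrow pulses, the other three combinations of signs of coupling and assortativity leave the stable fixed points unchanged, provided in the excitatory case that the mixing obeys an explicit bound.

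## 1. Introduction

A neuron's in-degree determines how much input it receives, while its out-degree only determines how widely it is heard. It is therefore tempting to think that the out-degree cannot influence what the neuron itself does. This can be tested by rewiring a network so that the degrees at the two ends of a connection become correlated. We speak of (out,in) or (out,out) assortativity when the out-degree of the sending neuron is correlated with the in- or out-degree of the receiving one.

Bläsche, Means and Laing [1] performed this test on theta neurons, using reduced equations similar to those of Chandra et al. [5]. They created assortativity by greedily swapping edges, followed fixed points numerically, and concluded that these two types have no effect. For networks without assortativity, the independence of the state from the out-degree is derived in [1–4]. The same reasoning shows that states independent of out-degree still *exist* after either kind of rewiring. It does not tell us whether they remain *stable*, or whether others appear, and we know of no study of this question.

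An answer requires the whole connectivity produced by the rewiring, not just its correlation coefficient. Xulvi-Brunet and Sokolov [9] found the stationary degree correlations of a related undirected rule. Olesker-Taylor [10] studied the time needed to sort a list by comparing random pairs, with a counting argument like the one in Sec. 3.1. Dolati and Úbeda-Flores [11] constructed copulas by ordering pairs of samples, which corresponds to a single sweep of swaps. Puravankara and Veetil [12] studied how eigenvalues move under directed swaps. We find the kernel in closed form after any amount of mixing, and prove that the operator it defines has real spectrum.

For the dynamics, our findings in the reduced model of Sec. 2 are these.

- For pulses of finite width, (out,in) assortativity has no long-term effect at any parameter values (Theorem 1).
- Negative (out,out) assortativity does have an effect. For every inhibitory coupling strength and pulse width, including those in [1], and however weak the assortativity, there are small values of the drive and heterogeneity at which it destabilises a stable fixed point. Near the threshold, at weak mixing, it creates a new stable state with a lower mean firing rate (Theorem 4).
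- For sufficiently narrow pulses, the other three sign combinations leave the stable fixed points unchanged (Theorems 2 and 3). For excitatory coupling we need a bound on the mixing. For the degree distribution of [1], this bound allows assortativity coefficients $|r|\le 0.25$.

The instability resembles symmetry breaking between two identical populations [8], although our networks have no symmetry. We separate the modes as in the master stability approach [14]. Theorem 2 adapts the idea of Casten and Holland and of Matano [13], who showed that a pattern is unstable by testing with its derivative.

Sec. 2 sets up the model and Sec. 3 solves the rewiring. Stability criteria are derived in Sec. 4 and applied in Sec. 5. Sec. 6 discusses limitations, and Appendix A holds three estimates.

## 2. Model description and simplifications

### 2.1. Theta neurons

The network in [1] is
$$\frac{d\theta_j}{dt}=1-\cos\theta_j+(1+\cos\theta_j)\Big(\eta_j+\frac{K}{\langle k\rangle}\sum_{n=1}^N A_{jn}P_q(\theta_n)\Big).$$
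Here $A_{jn}$ counts connections from $n$ to $j$, and the $\eta_j$ are Lorentzian with centre $\eta_0$ and half-width $\Delta>0$. The pulse is $P_q(\theta)=M\sin^{2q}(\theta/2)$, where $q\ge2$ is an integer and $M=4^q/\binom{2q}{q}$, so that its mean is 1.

The Ott/Antonsen ansatz [6] assigns an order parameter $z$ to each neuron. Following [7], we use instead
$$W=\frac{1-z}{1+z}=a+ib,\qquad a>0,$$
for which the firing rate is $a/\pi$. A neuron with mean current $I$ satisfies
$$\frac{dW}{dt}=\Delta+i(W^2-I).\tag{1}$$
Its expected output is the Poisson integral of $P_q$, which we write as $\operatorname{Re}\Phi(W)$. The function $\Phi$ is rational with real coefficients, its only pole is at $-1$, and
$$\operatorname{Re}\Phi(iV)=M\Big(\frac{V^2}{1+V^2}\Big)^q,\qquad V\in\mathbb R.\tag{2}$$
We also allow instantaneous pulses, $q=\infty$, for which $\Phi(W)=W$.

### 2.2. Lumping by degree

Let $x=k^{\rm in}/\langle k\rangle$ and $y=k^{\rm out}/\langle k\rangle$. Throughout, $x$ and $y$ are independent with mean 1, and have positive continuous densities on intervals $[x_-,x_+]$ and $[y_-,y_+]$ in $(0,\infty)$. The example in [1] has both degrees distributed as $k^{-3}$ on $[750,2000]$.

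Write $\mu$ for the law of $x$. We label out-degrees by their quantile $u\in[0,1]$, so that $y=y(u)$. The fraction of edges sent by neurons with label at most $u$ is
$$L(u)=\int_0^u y(u')\,du',$$
which is increasing and strictly convex.

The state of the network is a continuous function $W(x,u)$. It obeys (1) with
$$I=\eta_0+Kxh,\qquad Y(u)=\int\operatorname{Re}\Phi(W(x,u))\,d\mu(x),\tag{3}$$
where $h$ is the average of $Y$ over the neuron's presynaptic partners. In the neutral network $h=\int Y\,dL$. The assortative versions are derived next. All of our dynamical results concern these reduced equations.

## 3. Network assembly

### 3.1. Assortative mixing

Start from the configuration model with $N_e$ edges, retaining multi-edges. At each step choose two edges at random, and exchange their receiving ends if this increases the chosen degree correlation [1]. An exchange happens exactly when the two senders and the two receivers are ordered in opposite ways. For negative assortativity we reverse the order on the senders. We measure the amount of mixing by $\tau$, the number of steps being $\lfloor\tau N_e/2\rfloor$.

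**Proposition 1.** *Fix degree thresholds such that fractions $u$ of the receiving ends and $v$ of the sending ends lie at or below them. As $N_e\to\infty$, the fraction of edges with both ends at or below threshold converges in probability to the solution of*
$$\partial_\tau C=(u-C)(v-C),\qquad C|_{\tau=0}=uv.\tag{4}$$
*For distinct $u,v\in(0,1)$,*
$$C(u,v)=\frac{vA(u)-uA(v)}{A(u)-A(v)},\qquad A(u)=\frac{ue^{\tau u}}{1-u}.\tag{5}$$

*Proof.* Let $Z$ be the number of such edges. It changes only if one chosen edge has just its receiving end at or below threshold and the other has just its sending end there. Such a pair is always swapped, and $Z$ increases by one. So $Z$ is a birth chain with jump probability
$$\frac{2(uN_e-Z)(vN_e-Z)}{N_e(N_e-1)}.$$
Initially $Z/N_e\to uv$, and the law of large numbers for density-dependent chains [16] gives (4). By (4), $\partial_\tau\log\frac{u-C}{v-C}=u-v$. Hence $(u-C)/(v-C)=A(u)/A(v)$, which is (5). ∎

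By (4), $C$ is analytic in $(\tau,u,v)$ on $[0,\infty)\times[0,1]^2$. Its density $c=\partial_u\partial_vC$ has uniform marginals and satisfies
$$c(u,v)=1+\tau(2u-1)(2v-1)+O(\tau^2).\tag{6}$$

The rule never reads the other two degrees on an edge, so these remain independent of the two that it does read. Put $\ell(v)=L^{-1}(v)$ for positive mixing and $\ell(v)=L^{-1}(1-v)$ for negative mixing, and define
$$(Qf)(u)=\int_0^1c(u,v)f(\ell(v))\,dv.\tag{7}$$
We write $Q_+$ or $Q_-$ when the sign matters. The model (1), (3) is completed by
$$\text{(out,out):}\quad h=(QY)(u),\qquad\qquad\text{(out,in):}\quad h=(QY)\Big(\int_{x_-}^x x'\,d\mu(x')\Big).$$
Since a sender is sampled in proportion to its out-degree, $Q$ is not symmetric, even though $c$ is.

To relate $\tau$ to the (out,out) coefficient $r$, let $\omega(u)=u(1-u)$. The right side of (4) starts at $\omega(u)\omega(v)$, and its logarithmic derivative $-(u+v-2C)$ lies in $[-1,0]$. Hoeffding's covariance formula then shows that $|r|$ increases strictly with $\tau$ and that
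$$r_1(1-e^{-\tau})\le|r|\le r_1\tau,\qquad r_1=\frac{1}{\sigma\sigma_*}\int\omega(u)\,dy\int\omega(L(u))\,dy.\tag{8}$$
Here $\sigma$ and $\sigma_*$ are the standard deviations of $y$ under $du$ and $dL$.

### 3.2. The spectrum

A kernel $k$ is *strictly totally positive* (STP) if $\det[k(u_i,v_j)]>0$ whenever $u_1<\dots<u_n$ and $v_1<\dots<v_n$ are interior points. We use two facts [18].

- The minors of a composition of kernels are integrals of products of minors of the factors.
- (Kellogg's theorem.) For a continuous STP kernel on $[0,1]^2$, the nonzero eigenvalues form a decreasing sequence of positive, algebraically simple eigenvalues. A nontrivial combination of the first $n+1$ eigenfunctions has at most $n$ zeros in $(0,1)$.

**Proposition 2.** *For $\tau>0$ the kernel $c$ is STP. The nonzero eigenvalues of $Q_\pm$ are real and algebraically simple, with $1=\lambda_0>|\lambda_1|>|\lambda_2|>\cdots$. Those of $Q_+$ are positive, while for $Q_-$ we have $\lambda_1<0$.*

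*Proof.* The law of free multiplicative Brownian motion at time $\tau$ [17] has a density and compact support in $(0,\infty)$. It is characterised as follows: if $\psi(z)$ is the mean of $z\zeta/(1-z\zeta)$ under this law, then $\psi/(1+\psi)$ has the local inverse $z\exp\big(\frac\tau2\frac{z+1}{z-1}\big)$ at $0$.

Put $\psi=-u$, and let $\rho$ be the law of $e^{-\tau/2}\zeta$. We obtain
$$u=\int\frac{A(u)\zeta}{1+A(u)\zeta}\,d\rho(\zeta),$$
first for small $u$ and then on $(0,1)$ by analyticity. Substituting this for the factors $u$ and $v$ in the numerator of (5) gives
$$C(u,v)=\int\frac{A(u)\zeta}{1+A(u)\zeta}\cdot\frac{A(v)\zeta}{1+A(v)\zeta}\,d\rho(\zeta),$$
and therefore
$$c(u,v)=A'(u)A'(v)\int\frac{\zeta^{-2}\,d\rho(\zeta)}{(A(u)+\zeta^{-1})^2(A(v)+\zeta^{-1})^2}.$$
Now $(A+s)^{-2}=\int_0^\infty \xi e^{-\xi A}e^{-\xi s}\,d\xi$, and all $n\times n$ minors of $e^{-\xi s}$ have the same strict sign. So $(A+s)^{-2}$ is STP. Since $A'>0$ and $\rho$ has infinite support, a second composition shows that $c$ is STP.

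The kernel of $Q_+$ is $c(u,L(u'))y(u')$, which is STP. For $Q_-$ the order of the columns is reversed, so $Q_-^2$ has an STP kernel. The operator $Q_-$ preserves each one-dimensional eigenspace of $Q_-^2$. Kellogg's theorem thus gives everything except the sign of $\lambda_1$ for $Q_-$.

The first eigenfunction is constant. So the second, $\varphi$, takes each value at most once in $(0,1)$, and is monotone. Positivity of the $2\times2$ minors of $c$ makes the distribution function $\partial_uC(u,\cdot)$ decrease with $u$. Hence $Q_-$ reverses monotonicity, and $\lambda_1<0$. ∎

We also need to know how $Q$ acts on derivatives. The following is proved in Appendix A.1.

**Lemma 3.** *Let $w=\omega/(1+\tau\omega)$ and $\kappa=1-(1+\tau)^{-1}(1+\tau/4)^{-2}$. Then*
$$0\le-w(u)\,\partial_u^2C(u,v)\le\kappa\,w(v)\,c(u,v).$$

## 4. Stability of fixed points

Consider (out,out) mixing. At a fixed point $W=\sqrt{I+i\Delta}$, with $a,b>0$ and $2ab=\Delta$. Fixed points therefore correspond to solutions of
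$$h=Q\Psi(h),\qquad\Psi(h)=\int\operatorname{Re}\Phi\big(\sqrt{\eta_0+Kxh+i\Delta}\big)\,d\mu(x).\tag{9}$$
We call a fixed point *uniform* if $h$ is a constant $h_*$. Since $Q1=1$, the uniform fixed points are precisely those of the neutral network. A fixed point is *stable* if the spectrum of the linearisation lies in $\operatorname{Re}s<0$, and *unstable* if it meets $\operatorname{Re}s>0$.

Linearising (1) gives $\delta\dot W=2iW\delta W-i\,\delta I$. Write $\Phi'(W)=\alpha+i\beta$ and $p=s+2b$. A perturbation $\delta I\,e^{st}$ changes the output by $g\,\delta I\,e^{st}$, where
$$g(s,I)=\frac{\beta p+2\alpha a}{p^2+4a^2}.$$
Put
$$G(s,h)=K\int x\,g(s,\eta_0+Kxh)\,d\mu(x),$$
so that $G(0,h)=\Psi'(h)$. The uncoupled spectrum $-2b\pm2ia$ lies in the open left half-plane. Hence a number $s$ with $\operatorname{Re}s\ge0$ is in the spectrum exactly when 1 is an eigenvalue of the compact operator
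$$T(s)f=Q\big(G(s,h(\cdot))f\big).\tag{10}$$

We say that the pulse is *sharp* on a compact set of currents if there is an $S$ such that, throughout the set,
$$S>4|W|,\qquad|K|\Big(\frac{6|\beta|}{S}+\frac{8|\alpha||W|}{S^2}\Big)<1,\qquad2|\beta|S^2<\alpha\Delta.\tag{11}$$

**Lemma 4.** *Let $K\neq0$, and suppose the pulse is sharp on the currents $\eta_0+Kxh$, $x\in[x_-,x_+]$, for some number $h$. Let $\operatorname{Re}s\ge0$.*

1. *If $|s|\ge S$, then $|G(s,h)|<1$.*
2. *If $|s|\le S$ and $s$ is not real, then $G(s,h)$ is not real.*
3. *On $[0,S]$, $G/K$ is positive and has negative derivative.*

*Consequently, if $h=h_*$ is a uniform fixed point, it is stable if and only if $\lambda\Psi'(h_*)<1$ for every eigenvalue $\lambda$ of $Q$. It is unstable if $\lambda\Psi'(h_*)>1$ for some $\lambda$.*

*Proof.* For $|s|\ge S$ we have $|p\pm2ia|\ge|s|/2$ and $|p|\le3|s|/2$. The second inequality in (11) then gives (1), because $x$ has mean 1.

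For $|s|\le S$, a direct calculation gives
$$\operatorname{Im}g=-\frac{\Xi\,\operatorname{Im}s}{|p^2+4a^2|^2},\qquad\Xi=4\alpha a\operatorname{Re}p+\beta(|p|^2-4a^2)\ge4\alpha\Delta-\tfrac94|\beta|S^2>0.$$
This proves (2), and also shows that $\partial_sg<0$ on $[0,S]$. There $a=\Delta/(2b)\ge2\Delta/S$, so
$$\beta p+2\alpha a\ge4\alpha\Delta/S-\tfrac32|\beta|S>0,$$
which proves (3).

At a uniform fixed point the eigenvalue condition is $\lambda G(s,h_*)=1$, and $\lambda\in[-1,1]$ by Proposition 2. By (1) and (2), any root with $\operatorname{Re}s\ge0$ lies in $[0,S)$. By (3) there is one exactly when $\lambda G(0,h_*)\ge1$, and it is positive when this inequality is strict. ∎

Narrow pulses are sharp at all fixed points simultaneously, as we show in Appendix A.2.

**Lemma 5.** *Given $\eta_0,\Delta,K$ and $\mu$, there are $h_{\max}$ and $q_0$, independent of the mixing, with the following property. For $q_0\le q\le\infty$, every solution of (9) has $0<h\le h_{\max}$, and the pulse is sharp on the set of currents $\eta_0+Kxh$ with $x\in[x_-,x_+]$ and $0\le h\le h_{\max}$.*

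## 5. Results

### 5.1. Mixing with no long-term effect

If $W$ is independent of $u$, then $Y$ is constant and $h=Y$ for either type of mixing. Such states therefore form an invariant set that carries exactly the neutral dynamics.

**Theorem 1.** *Let $q<\infty$. Suppose that the mixing is either*

1. *of type (out,in), with any sign and any $\tau$; or*
2. *of type (out,out), with $|K|M(1-\min c)<\Delta$.*

*Then along every solution, $\sup_{x,u,u'}|W(x,u,t)-W(x,u',t)|$ tends to zero exponentially. The compact invariant sets, including fixed points and periodic orbits, are those of the neutral network.*

By (6), the second condition holds at any fixed parameter values once $\tau$ is small enough.

*Proof.* We use the hyperbolic geometry of the Ott/Antonsen equations (compare [15]). For two solutions of (1) with currents $I_1$ and $I_2$, let $D=|W_1-W_2|/\sqrt{a_1a_2}$. Using $\dot a=\Delta-2ab$, we find
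$$\dot D\le-\frac\Delta2\Big(\frac1{a_1}+\frac1{a_2}\Big)D+\frac{|I_1-I_2|}{\sqrt{a_1a_2}}\le\frac{|I_1-I_2|-\Delta D}{\sqrt{a_1a_2}}.\tag{12}$$
The currents are bounded, because $0\le\operatorname{Re}\Phi\le M$. Taking $W_2=\sqrt{i\Delta}$ and $I_2=0$ in (12) shows that every solution stays in a compact subset of the half-plane. In particular $a\le a_{\max}$ for some constant.

Now compare $W(x,u)$ with $W(x,u')$, and let $d(t)$ be the maximum of $D/x$ over $x,u,u'$. In case (1) the two currents are equal, so $\dot d\le-\Delta d/a_{\max}$.

In case (2), Harnack's inequality gives $|\nabla\operatorname{Re}\Phi|\le M/a$. The distance in the metric $|dW|/a$ is $2\operatorname{arsinh}(D/2)\le D$. So the oscillation of $Y$ is at most $Md$, and that of $QY$ is at most $(1-\min c)Md$. Applying (12) where the maximum is attained gives
$$\dot d\le-\big(\Delta-|K|M(1-\min c)\big)\,d/a_{\max}$$
for the upper derivative of $d$.

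In both cases the decay is uniform on a compact invariant set. Starting arbitrarily far in the past shows that $d=0$ on such a set. This also applies to the neutral network, $\tau=0$, which proves the last claim. ∎

From now on the mixing is of type (out,out).

### 5.2. Excitatory coupling

Define
$$\Lambda=\sup_{0<u<1}\frac{w(L(u))}{y(u)\,w(u)}.$$
Since $L(u)\le u$ and $1-L(u)\le y_+(1-u)$, we have $\Lambda\le(1+\tau/4)y_+/y_-$. Thus $\kappa\Lambda<1$ for all $\tau$ below a bound that depends only on the out-degree distribution. For the power law of [1], Appendix A.3 shows that $\kappa\Lambda<1$ for $\tau\le2$, which covers $|r|\le0.25$.

**Theorem 2.** *Let $K>0$ and $q_0\le q\le\infty$, and let $r$ have either sign. For every $\tau$, a uniform fixed point is stable if and only if it is stable in the neutral network. If also $\kappa\Lambda<1$, then every non-uniform fixed point is unstable, so the stable fixed points are exactly those of the neutral network.*

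*Proof.* By Lemmas 4 and 5, $\Psi'>0$ on $[0,h_{\max}]$. A uniform fixed point is therefore stable exactly when $\Psi'(h_*)<1$, and this does not depend on the mixing.

Let $h$ be a non-constant solution of (9). It is smooth because $c$ is. Integrating (7) by parts and then differentiating gives
$$h'(u)=-\int_0^1\partial_u^2C(u,v)\,\Psi'(h(\ell(v)))\,h'(\ell(v))\,\ell'(v)\,dv.$$
Let $f=w|h'|$, which is continuous, nonnegative and not identically zero. Since $w(v)=w(1-v)$, we have $w(v)|\ell'(v)|\le\Lambda w(\ell(v))$ for either sign of mixing. Lemma 3 now gives
$$f\le\kappa\Lambda\,T(0)f.$$
So the positive operator $T(0)$ has spectral radius at least $1/(\kappa\Lambda)>1$.

By Lemma 4, $T(s)$ is positive for $s\in[0,S]$, and $\|T(S)\|<1$. The spectral radius is continuous on compact operators, so it equals 1 at some $s\in(0,S)$. By the Krein–Rutman theorem, 1 is then an eigenvalue of $T(s)$. ∎

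### 5.3. Inhibitory coupling

**Theorem 3.** *Let $K<0$ and $q_0\le q\le\infty$. The neutral network has exactly one fixed point $h_*$, and it is stable.*

1. *After any amount of positive mixing, $h_*$ is still the only fixed point and is still stable.*
2. *After negative mixing, $h_*$ is stable if and only if $\lambda_1\Psi'(h_*)<1$.*

*Proof.* The function $\Psi$ is positive and grows sublinearly (Appendix A.2), so it has a fixed point. By Lemmas 4 and 5, all solutions lie in $[0,h_{\max}]$, where $\Psi'<0$. Hence $h_*$ is unique. The statements about stability follow from Lemma 4 and Proposition 2.

If $h=Q_+\Psi(h)$, then $f=h-h_*$ satisfies $f=-Q_+(mf)$, where
$$m=-\int_0^1\Psi'(h_*+\xi f)\,d\xi>0.$$
The operator $Q_+(m\,\cdot)$ has an STP kernel and so has no negative eigenvalue. Thus $f=0$. ∎

We now show that the threshold in the remaining case is crossed, and that this does not require narrow pulses.

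**Theorem 4.** *Fix any $K<0$, any $2\le q\le\infty$, and any degree distributions as in Sec. 2.2. For every sufficiently small $\varepsilon>0$ there are parameters $\eta_0\asymp\varepsilon^2$ and $\Delta\asymp\varepsilon^3$ for which the neutral network has a stable fixed point $h_*$ with the following properties under negative (out,out) mixing.*

1. *For any given $\tau>0$, $h_*$ is unstable once $\varepsilon$ is small enough.*
2. *There is a $\tau_c=O(\sqrt\varepsilon)$ such that $h_*$ is stable for $\tau<\tau_c$ and loses stability at $\tau_c$ in a transcritical bifurcation.*
3. *For $\tau$ slightly above $\tau_c$ there is a stable non-uniform fixed point. At each in-degree its firing rate is strictly increasing in the out-degree. Its mean firing rate is below the neutral one by an amount of order $\tau-\tau_c$.*

The strict stability and instability in (1) and (3) persist under small changes of the parameters. By (8), the critical assortativity coefficient is also $O(\sqrt\varepsilon)$.

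*Proof.* **Step 1: the neutral fixed point.** By (2), $\operatorname{Re}\Phi(iV)=O(V^4)$. Therefore
$$\Phi(W)=\gamma W+\gamma_3W^3+O(W^4),$$
with real coefficients. Hopf's boundary lemma, applied to the positive harmonic function $\operatorname{Re}\Phi$ at $0$, gives $\gamma>0$. For $q=\infty$ the expansion is trivial.

We seek $h_*=m/|K|$ with $\eta_0=mx_-$ and $\Delta=m\varepsilon$, so that
$$W=\sqrt m\,\sqrt{x_--x+i\varepsilon}.$$
Then $b\ge a$, and $a=\Delta/(2b)\asymp\sqrt m\,\varepsilon\,(x-x_-+\varepsilon)^{-1/2}$. Hence $\int a\,d\mu=\sqrt m\,j$, where $j\asymp\varepsilon$ does not depend on $m$.

When $m\asymp\varepsilon^2$ we have, uniformly in $x$,
$$|W|\lesssim\varepsilon,\qquad a\gtrsim\varepsilon^2,\qquad\Delta\asymp\varepsilon^3.$$
Using $\operatorname{Re}W^3=O(a|W|^2)$ and $\operatorname{Im}W^2=\Delta$, it follows that
$$\operatorname{Re}\Phi=\gamma a\,(1+O(\varepsilon^2)),\qquad\alpha=\gamma+O(\varepsilon^2),\qquad\beta=O(\varepsilon^3).$$
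The equation $h_*=\Psi(h_*)$ becomes $\sqrt m=|K|\gamma j\,(1+O(\varepsilon^2))$. By the intermediate value theorem it has a solution with $\sqrt m$ between $|K|\gamma j/2$ and $2|K|\gamma j$.

The conditions (11) hold with $S=\varepsilon^{1/4}$. So Lemma 4 applies, $\Psi'(h_*)<0$, and $h_*$ is stable in the neutral network.

**Step 2: the derivatives of $\Psi$.** Since $\beta b=O(\varepsilon^2a)$,
$$\Gamma:=-\Psi'(h_*)=|K|\int x\,\frac{\alpha a+\beta b}{2|W|^2}\,d\mu\gtrsim\int\frac{a}{|W|^2}\,d\mu.$$
On $[x_-,x_-+\varepsilon]$ we have $a\asymp\varepsilon^{3/2}$ and $|W|^2\asymp\varepsilon^3$. Thus $\Gamma\gtrsim\varepsilon^{-1/2}$. As $\lambda_1(\tau)<0$, Lemma 4 proves (1).

The second derivative of $\operatorname{Re}\Phi(\sqrt{I+i\Delta})$ with respect to $I$ is
$$\operatorname{Re}\frac{W\Phi''-\Phi'}{4W^3}=\frac{\gamma a(3b^2-a^2)}{4|W|^6}+O\Big(\frac a{|W|^2}+1\Big).$$
The first term is at least $\gamma a/(4|W|^4)$, and the error is smaller than this by a factor $O(\varepsilon^2)$. Hence $\Psi''(h_*)>0$.

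**Step 3: the critical mode.** Let $\varphi$ be the eigenfunction of $Q=Q_-$ for $\lambda_1$, normalised by $\varphi(1)-\varphi(0)=1$. Let $\mathcal P$ be the left eigenfunctional with $\mathcal P\varphi=1$. Write $\ell_+=L^{-1}$ and $\bar\ell=\int_0^1\ell_+\,dv$, and note that $\bar\ell>1/2$.

By (6), on functions modulo constants, $Q/\tau$ is an analytic family of operators. Its value at $\tau=0$ is the rank-one operator
$$f\mapsto-(2u-1)\int_0^1(2v-1)f(\ell_+(v))\,dv,$$
which has a simple negative eigenvalue. So $\lambda_1(\tau)$ is analytic at $0$, with $\lambda_1(0)=0$ and $\lambda_1'(0)<0$.

The same perturbation argument shows that, as $\tau\to0$, $\mathcal P$ tends to a positive multiple of the integral above, and $\varphi\to u-\bar\ell$ in $C^1$. The additive constant here is determined by $Q\varphi=\lambda_1\varphi\to0$.

Split $\ell_+(\tfrac12+\xi)-\bar\ell$ into its odd part $o(\xi)$ and even part $e(\xi)$. Then
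$$\int_0^1(2v-1)(\ell_+(v)-\bar\ell)^2\,dv=4\int_{-1/2}^{1/2}\xi\,o(\xi)\,e(\xi)\,d\xi<0.$$
The inequality is Chebyshev's: $\xi o(\xi)$ increases strictly with $|\xi|$, while $e$ has mean zero and decreases strictly with $|\xi|$ because $\ell_+$ is strictly concave.

We can therefore choose $\tau_1>0$, independent of $\varepsilon$, such that on $(0,\tau_1]$
$$\lambda_1'<0,\qquad\varphi'>0,\qquad\int_0^1\varphi\,du<0,\qquad\mathcal P(\varphi^2)<0.\tag{13}$$
For small $\varepsilon$ there is a unique $\tau_c\in(0,\tau_1)$ with $\Gamma|\lambda_1(\tau_c)|=1$, and $\tau_c=O(\sqrt\varepsilon)$. By Lemma 4, $h_*$ is stable on $[0,\tau_c)$ and unstable on $(\tau_c,\tau_1]$.

**Step 4: the new fixed point.** Fix $\varepsilon$. We follow the usual argument for exchange of stability [19]. Put $\delta=\Gamma|\lambda_1(\tau)|-1\asymp\tau-\tau_c$, and write
$$h=h_*+n\varphi+\chi,\qquad\mathcal P\chi=0.$$
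Near $\tau_c$ the operator $1+\Gamma Q$ is invertible on $\ker\mathcal P$. So the component of (9) in $\ker\mathcal P$ determines $\chi=O(n^2)$ in $C^1$. Applying $\mathcal P$ to (9) leaves
$$\delta n+c_2n^2+O(n^3)=0,\qquad c_2=\tfrac12\lambda_1\Psi''(h_*)\,\mathcal P(\varphi^2)>0.$$
This is a transcritical bifurcation, with nontrivial branch $n=-\delta/c_2+O(\delta^2)$.

At the bifurcation point, Lemma 4 shows that 1 is an eigenvalue of $T(s)$ with $\operatorname{Re}s\ge0$ only when $s=0$. The eigenvalue concerned is $\vartheta(s)=\lambda_1G(s,h_*)$. It is simple, and $\vartheta'(0)<0$.

At nearby points on the branch, $\|T(s)\|<1$ still holds for $|s|\ge S$, $\operatorname{Re}s\ge0$. By compactness, the only possible spectrum in $\operatorname{Re}s\ge0$ is then the unique root near $0$ of the perturbed equation $\vartheta(s)=1$. This root is real and has the sign of $\vartheta(0)-1$. First-order perturbation theory gives
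$$\vartheta(0)=\mathcal P\,Q\big(\Psi'(h)\varphi\big)+O(n^2)=1+\delta+2c_2n+O(n^2)=1-\delta+O(\delta^2).$$
So the branch is stable for small $\delta>0$.

For such $\delta$ we have $n<0$. By (13), $h$ is strictly decreasing in $u$, and $\int_0^1(h-h_*)\,du$ is positive and of order $\delta$. The firing rate $\operatorname{Re}\sqrt{\eta_0+Kxh+i\Delta}/\pi$ has negative derivative with respect to $h$. This gives the two remaining claims in (3). ∎

## 6. Discussion

The two types of assortativity reported to be inert in [1] behave differently. Under (out,in) mixing, neurons with equal in-degree receive equal input in every state of the network, and heterogeneity erases any difference between them. Under (out,out) mixing they receive equal input only as long as the state is independent of out-degree. Negative mixing makes neurons of high and low out-degree inhibit each other more than they inhibit their own kind. When few neurons fire, the gain $\Gamma$ is large, and a slight bias is enough for one group to win. The population firing rate changes at first order because the two groups contribute unequally to the synaptic input.

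This does not conflict with the computations in [1], which used moderate heterogeneity. At fixed parameters and finite $q$, sufficiently weak (out,out) mixing has no effect (Theorem 1). Theorem 4 shows that "sufficiently weak" cannot be made uniform in the parameters, even with $K=-3$, $q=2$ and the power law used there. We make no claim that the instability occurs at $\Delta=0.1$.

We analysed swaps made one at a time, whereas Algorithm 1 of [1] makes them in parallel. One parallel sweep through a fraction $\tau\le1$ of the pairs is an Euler step of (4). It gives (6) without the remainder, so $Q$ has rank exactly two. For the power law, one sweep reaches $|r|=r_1>0.3$. Theorems 1 and 4 hold for this kernel too, with the same proofs.

Our results have several limitations. They concern the reduced equations, with multi-edges retained, rather than finite networks of spiking neurons. Theorems 2 and 3 need narrow pulses, and they do not exclude new non-stationary attractors. We also do not know whether stable non-uniform states occur in excitatory networks when $\kappa\Lambda\ge1$.

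## Appendix A. Estimates

### A.1. Proof of Lemma 3

The lower bound was noted in the proof of Proposition 2. For the upper bound, by continuity we may take distinct $u,v\in(0,1)$. Put
$$d=u-v,\qquad\xi=\log\frac{A(u)}{A(v)},\qquad w_1=w(u),\qquad w_2=w(v).$$
Then $C=v-d/(e^\xi-1)$, $\partial_u\xi=1/w_1$ and $\partial_v\xi=-1/w_2$. Differentiating twice gives
$$w_2c=\frac{F}{4w_1\sinh^2(\xi/2)},\qquad w_2c+w_1\partial_u^2C=\frac{B}{4w_1\sinh^2(\xi/2)},$$
where
$$F=d\coth(\xi/2)-w_1-w_2=u+v-2C-w_1-w_2,\qquad B=w_1+w'(u)(v-u)-w_2.$$
It suffices to show that $B/F\ge1-\kappa$.

Since $w''\le-2/(1+\tau/4)^2$, we have $B\ge d^2/(1+\tau/4)^2$.

Next, $F>0$ because $c>0$, and $F=d^2$ at $\tau=0$. From (4) and $\partial_\tau w=-w^2$,
$$2\,\partial_\tau F=d^2+(w_1-w_2)^2-F(F+2w_1+2w_2)\le2d^2,$$
where we used $|w'|\le1$. Thus $F\le(1+\tau)d^2$, and the two bounds give the result. ∎

### A.2. Proof of Lemma 5

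Let $P(V)$ be the right side of (2). Then $\frac1\pi\int P/(1+V^2)\,dV=1$. Since $M\le2\sqrt q$,
$$P(V)\le2\sqrt q\,e^{-q/(1+V^2)}\le\sqrt{1+V^2}.$$
Consider the Poisson integral
$$\operatorname{Re}\Phi(W)=\frac1\pi\int\frac{a\,P(V)\,dV}{a^2+(V-b)^2}.$$
The range $|V|\le2|b|+1$ contributes at most $2+2|b|$. Elsewhere $(V-b)^2\ge(1+V^2)/8$, so the rest contributes at most $8a$. Hence $\operatorname{Re}\Phi\le2+10|W|$ for every $q$, including $q=\infty$.

A solution of (9) therefore satisfies
$$\|h\|_\infty\le2+10\big(|\eta_0|+\Delta+|K|x_+\|h\|_\infty\big)^{1/2},$$
which gives $h_{\max}$. The corresponding values of $W$ lie in a fixed compact subset of the open half-plane.

For $q=\infty$ we have $\alpha=1$ and $\beta=0$, so (11) holds for large $S$. As $q\to\infty$, $P_q$ converges weakly to $2\pi$ times the point mass at $\theta=\pi$. So $\Phi\to W$ and $\Phi'\to1$ locally uniformly, and (11) holds with the same $S$ for all large $q$. ∎

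### A.3. The power law

For the density $k^{-3}$ on $[750,2000]$ one finds $L^{-1}(v)=v(16-5v)/11$. Put
$$R(v)=\frac{\omega(L^{-1}(v))}{\omega(v)}=\frac{176-135v+25v^2}{121}.$$
The quantity whose supremum is $\Lambda$ equals
$$\Big(1+\frac{25\,\omega(v)}{176-135v+25v^2}\Big)\Big(1+\frac{(R(v)-1)\,\tau\omega(v)}{1+\tau\omega(v)}\Big).$$
The first factor is at most $1.06$, because $26.5v^2-33.1v+10.56$ has negative discriminant.

We have $R-1\le\frac5{11}(1-2v)$ and $v(1-v)(1-2v)\le1/(6\sqrt3)$. So for $\tau\le2$ the second factor is at most $1.088$. Also $\kappa\le23/27$ for these $\tau$, and hence $\kappa\Lambda<0.99$.

To evaluate $r_1$, rescale the degrees to $[1,8/3]$ and put $l=\log(8/3)$. Then
$$\int\omega(u)\,dy=\frac{80}{363},\qquad\int\omega(L(u))\,dy=\frac{88l-80}{25},$$
$$\sigma^2=\frac{128\,l}{55}-\frac{256}{121},\qquad\sigma_*^2=\frac83-\frac{64\,l^2}{25}.$$
These give $r_1=0.3016\ldots$, and by (8), $|r|>0.25$ at $\tau=2$.

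## References

[1] C. Bläsche, S. Means and C. R. Laing, Degree assortativity in networks of spiking neurons, arXiv:2004.00206.

[2] C. R. Laing and C. Bläsche, The effects of within-neuron degree correlations in networks of spiking neurons, arXiv:2004.00240.

[3] C. R. Laing, The effects of degree distributions in random networks of Type-I neurons, arXiv:2104.14666.

[4] S. Means and C. R. Laing, Explosive behaviour in networks of Winfree oscillators, arXiv:2205.10987.

[5] S. Chandra et al., Modeling the network dynamics of pulse-coupled neurons, *Chaos* 27 (2017), 033102.

[6] E. Ott and T. M. Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, *Chaos* 18 (2008), 037113.

[7] E. Montbrió, D. Pazó and A. Roxin, Macroscopic description for networks of spiking neurons, *Phys. Rev. X* 5 (2015), 021028.

[8] I. Ratas and K. Pyragas, Symmetry breaking in two interacting populations of quadratic integrate-and-fire neurons, *Phys. Rev. E* 96 (2017), 042212.

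[9] R. Xulvi-Brunet and I. M. Sokolov, Construction and properties of assortative random networks, arXiv:cond-mat/0405095.

[10] S. Olesker-Taylor, A randomised approach to distributed sorting, arXiv:2502.05082.

[11] A. Dolati and M. Úbeda-Flores, Constructing copulas by means of pairs of order statistics, *Kybernetika* 45 (2009), 992–1002.

[12] S. Puravankara and V. P. Veetil, Assortativity and the distribution of spectral gaps in directed networks, arXiv:2610.41295.

[13] R. G. Casten and C. J. Holland, *J. Differential Equations* 27 (1978), 266–273; H. Matano, *Publ. Res. Inst. Math. Sci.* 15 (1979), 401–454.

[14] L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, *Phys. Rev. Lett.* 80 (1998), 2109–2112.

[15] B. Chen, J. R. Engelbrecht and R. Mirollo, Hyperbolic geometry of Kuramoto oscillator networks, *J. Phys. A* 50 (2017), 355101.

[16] T. G. Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, *J. Appl. Probab.* 7 (1970), 49–58.

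[17] P. Biane, *J. Funct. Anal.* 144 (1997), 232–286; P. Zhong, On the free convolution with a free multiplicative analogue of the normal distribution, arXiv:1211.3160.

[18] S. Karlin, *Total Positivity*, Stanford University Press, 1968; A. Pinkus, Spectral properties of totally positive kernels and matrices, in *Total Positivity and Its Applications*, Kluwer, 1996, 477–511.

[19] M. G. Crandall and P. H. Rabinowitz, Bifurcation, perturbation of simple eigenvalues, and linearized stability, *Arch. Rational Mech. Anal.* 52 (1973), 161–180.
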